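# Integer Robust Budget Allocation: Sharp Approximation Thresholds via the Flatness of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertising slots, sensors and seed users come in whole units, and their effects are usually estimated from data. Staib and Jegelka (2017) hedge against estimation error in Budget Allocation by letting an adversary pick the edge probabilities from a confidence set, but they allow fractional budgets. We ask how well the same game can be solved with integer budgets. The answer depends on the divergence that defines the confidence set, through a single number that we call its *flatness*. With $n$ customers, and unless P = NP, the best polynomial-time approximation ratio is $(1\pm o(1))\ln n/\ln\ln n$ for D-norm sets and half of that for ellipsoids. Likelihood-ratio sets, in contrast, admit a ratio of 21. More generally, for a fixed separable convex divergence, we show that a constant ratio is possible exactly when the divergence is at least as steep near zero as relative entropy. In every other case we determine the optimal ratio, including its leading constant.

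## 1 Introduction

Many problems of influence and coverage ask us to spend a limited number of indivisible resources. A standard model is *Budget Allocation* [Alon et al., 2012; Soma et al., 2014]. A bipartite graph with edge set $E$ joins channels $S$ to customers $T$, with $|T|=n$. Each unit spent on channel $s$ reaches a neighbor $t$ independently with probability $p_{st}$. The expected number of customers reached by a budget $y$ is

$$\mathcal I(y;p)=\sum_{t\in T}I_t(y;p),\qquad I_t(y;p)=1-\prod_{(s,t)\in E}(1-p_{st})^{y(s)} .$$

Since $p$ has to be estimated, Staib and Jegelka [2017] proposed to solve

$$\max_{y\in\mathcal Y}F(y),\qquad F(y)=\min_{p\in\mathcal P}\mathcal I(y;p), \tag{1}$$

where $\mathcal P$ is a ball around an estimate $\hat p$ in a separable divergence. Their budgets are continuous. This makes $F$ concave, so the difficulty lies with the adversary's problem, and their method treats D-norm and ellipsoidal sets alike.

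In this work, we restore the integer budgets of the original model and ask: *how well can Problem (1) be approximated, and does the choice of confidence set matter?* Without uncertainty, the optimal ratio is $\mathrm e/(\mathrm e-1)$. The minimum of an arbitrary list of submodular functions admits no approximation at all. We show that divergence balls lie between these extremes, and that statistically similar balls can differ sharply:

| Uncertainty set | Best polynomial-time ratio, if P ≠ NP |
|---|---|
| D-norm | $(1\pm o(1))\,\ln n/\ln\ln n$ |
| Ellipsoidal | $(\tfrac12\pm o(1))\,\ln n/\ln\ln n$ |
| Relative entropy, all $\hat p_{st}\le 1-1/\mathrm e$ | at most 21 |
| Likelihood ratio | at most 21 |

The last two rows allow an additive error $\zeta$, in time polynomial in $\log(1/\zeta)$. The ellipsoids of Staib and Jegelka are Gaussian approximations to Beta posteriors, and likelihood-ratio sets are the exact level sets of those posteriors. So here the exact set is easier to optimize against than its quadratic approximation.

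All four rows come from one parameter, the flatness $\Lambda$ of the divergence. Our contributions are:

1. A deterministic algorithm for every separable convex divergence. Its ratio is constant when $\Lambda$ is bounded, and $(1+o(1))\Lambda/\ln\Lambda$ as $\Lambda\to\infty$. It returns a single allocation and relaxes neither player's budget (Theorem 3.1).
2. A matching NP-hardness result for every fixed, efficiently computable divergence of unbounded flatness (Theorem 4.1).

### 1.1 Background and Related Work

To our knowledge, no approximation ratio was known for Problem (1) with a single feasible integer budget, and no hardness beyond that of the nominal problem. We review the closest results and the ideas we borrow.

#### 1.1.1 Coverage and rounding

Nominal Budget Allocation contains Maximum Coverage, so its ratio $\mathrm e/(\mathrm e-1)$ cannot be improved [Feige, 1998]. One route to this ratio is a concave relaxation followed by *pipage rounding* [Ageev and Sviridenko, 2004; Calinescu et al., 2011], which we use in the following form. Let $f$ be a submodular set function whose expectation under product distributions is efficiently computable, and let $z$ be a vector of marginals with sum at most an integer $k$. Then one can deterministically find a set of size at most $k$ whose value is at least the expectation under $z$.

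Barman et al. [2021] use this route to obtain tight constant ratios for concave coverage functions. Our objective will be a coverage term *minus* a constant, and the two may nearly cancel. We therefore cannot afford to lose a constant fraction of the coverage term.

#### 1.1.2 Related Problems

The ratio $\log n/\log\log n$ is familiar from congestion minimization [Raghavan and Thompson, 1987]. Bhattacharya et al. [2014] prove hardness of this order for choosing $k$ sets with minimum congestion, assuming that NP has no subexponential algorithms. Our reduction follows their construction and counting argument, which build on the partition systems of Feige [1998]. We need a version with multiple covers, many congested elements and a sharp constant. For this we use the Label Cover instances of Dinur and Steurer [2014], in the manner of Moshkovitz [2015], together with hashing in the spirit of Naor et al. [1995].

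#### 1.1.3 Robust Optimization

Bertsimas and Sim [2003] solve *linear* discrete problems under D-norm uncertainty by enumerating a Lagrange multiplier, and our algorithm starts from the same idea. Divergence balls are studied in general by Ben-Tal et al. [2013].

Robust submodular and influence maximization are inapproximable in general [Krause et al., 2008; He and Kempe, 2016]. Known algorithms therefore exceed the budget, or return a distribution over solutions whose outcome the adversary does not see [Chen et al., 2017; Wilder, 2018; Staib et al., 2019]. Orlin et al. [2018] obtain constant ratios against an adversary who deletes chosen elements. In our setting, that means deleting whole channels rather than weakening individual edges.

## 2 Integer Robust Budget Allocation

Given positive integers $C$ and $\bar y(s)$, the feasible budgets are

$$\mathcal Y=\Big\{y\in\mathbb Z_+^S:\ y\le\bar y,\ \sum_s y(s)\le C\Big\}.$$

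We write $\mathrm{OPT}$ for the value of (1). An algorithm has *ratio* $\alpha$ if it returns $y\in\mathcal Y$ with $F(y)\ge\mathrm{OPT}/\alpha$.

### 2.1 Uncertainty Sets

Raising a probability never helps the adversary, so we describe only decreases. A *cost* with center $\hat p\in(0,1]$ is a convex, lower semicontinuous function $R:[0,\hat p]\to[0,\infty]$ that vanishes at $\hat p$ and nowhere else. Such a function is nonincreasing, and infinite values encode box constraints. Given a cost $R_e$ for each edge and a radius $\gamma>0$, we set

$$\mathcal P=\Big\{p\in\prod_{e\in E}[0,\hat p_e]:\ \sum_e R_e(p_e)\le\gamma\Big\}.$$

**D-norm uncertainty.** Here $R_e(p)=(\hat p_e-p)/(\hat p_e-l_e)$ for $p\ge l_e$, and $R_e(p)=\infty$ below $l_e$.

**Ellipsoidal uncertainty.** Here $R_e(p)=(\hat p_e-p)^2/\sigma_e^2$.

**Likelihood-ratio uncertainty.** Let $d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. If $\hat p_e$ is the success frequency in $N_e$ trials, take $R_e(p)=N_e\,d(\hat p_e\|p)$. Under a uniform prior, the posterior density is proportional to $\exp(-\sum_eR_e(p_e))$.

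**Relative entropy uncertainty.** Here the arguments are reversed: $R_e(p)=N_e\,d(p\|\hat p_e)$.

Two natural approaches, the greedy analysis and rounding the continuous problem, meet an immediate obstacle.

**Fact 2.1.** *The function $F$ need not be submodular, and the continuous version of (1) can have positive value when $\mathrm{OPT}=0$.*

To see this, take two disjoint edges with D-norm costs, $\hat p_e=1$, $l_e=0$ and $C=\gamma=1$. Then $F(1,0)=F(0,1)=0$, while $F(1,1)=1$ and $F(\frac12,\frac12)=2-\sqrt2$.

### 2.2 Flatness

For a cost $R$ with right derivative $R'$, let $\kappa(p)=R(p)/|R'(p)|$. We put $\kappa(p)=0$ if $p=\hat p$, or if $R(p)$ or $R'(p)$ is infinite. The *flatness* of $R$ at scale $N\ge1$ is

$$\Lambda_R(N)=\sup_{\hat p/N\le p\le\hat p}\ \kappa(p)\,\ln\frac{\hat p}{p}. \tag{2}$$

It compares $\ln(\hat p/p)$, the slope of unnormalized relative entropy, with the relative slope $|R'|/R$. It does not change when $R$ is multiplied by a constant. The flatness of an instance is $\Lambda=\max_e\Lambda_{R_e}(n)$.

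**Lemma 2.1.** *For $0<p'<p\le\hat p$ we have $\kappa(p')\le\kappa(p)+p-p'$. Consequently, $\Lambda_R(N)\le\hat p\ln N$, and $\Lambda_R(N^c)\le c\,(\Lambda_R(N)+1)$ for all $c\ge1$.*

*Proof.* We may assume $\kappa(p')>0$. Convexity gives $R(p')\le R(p)+|R'(p')|(p-p')$, and also $|R'(p')|\ge|R'(p)|$ if $p<\hat p$. Dividing by $|R'(p')|$ proves the first claim. Taking $p=\hat p$ gives $\kappa\le\hat p$, and hence the second. For the third, every $p'\in[\hat p/N^c,\hat p/N]$ satisfies $\kappa(p')\ln(\hat p/p')\le(\kappa(\hat p/N)+1/N)\,c\ln N$. ∎

## 3 Optimization Algorithm

We begin by pricing the adversary's constraint. For a multiplier $\lambda>0$ and a real $j\ge0$, define

$$w_e(j)=\min_{0\le p\le\hat p_e}\{jp+\lambda R_e(p)\}.$$

This function is concave and nondecreasing, with $w_e(0)=0$ and $0<w_e(1)\le\hat p_e$. We assume that it can be evaluated to any number of bits in polynomial time. This holds for all the sets of Section 2.1 with rational data.

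For a cap $H\in(0,\infty]$, let

$$\mathcal L_H(y,\lambda)=\sum_{t\in T}\min\Big\{H,\sum_s w_{st}(y(s))\Big\}-\lambda\gamma ,$$

where inner sums run over the neighbors of $t$. For a tolerance $\zeta\in(0,1]$, we use two grids of multipliers:

$$G_1=\{1/\gamma,\dots,n/\gamma\},\qquad G_\infty=\{2^{i-1}\zeta/\gamma:\ i=0,1,\dots\}\cap(0,Cn/\gamma].$$

The next lemma, proved in Appendix A.1, bounds $F$ from both sides.

**Lemma 3.1.** *Let $y\in\mathcal Y$.*

- *(a) For all $\lambda>0$ and finite $H$, we have $F(y)\ge\mathcal L_H(2y,\lambda)/(H+2)$.*
- *(b) If $\mathcal L_\infty(2y,\lambda)\ge v\ge0$, then $F(y)\ge v/(2+v)$.*
- *(c) Some $\lambda\in G_1$ has $\mathcal L_1(y,\lambda)\ge F(y)-2$.*
- *(d) If $F(y)\ge\zeta$, then some $\lambda\in G_\infty$ has $\mathcal L_\infty(y,\lambda)\ge F(y)/2$.*

Parts (b) and (d) serve only to handle small optima. The main step is to turn a fractional solution for $\mathcal L_1(\cdot,\lambda)$ into an integer $y$ for which $\mathcal L_H(2y,\lambda)$ is as large, up to an additive constant. The ratio is then about $H$.

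### 3.1 Rounding with Almost No Loss

Let $\bar w_e(z)=\min\{z\,w_e(1),\,w_e(z)\}$. This function is concave. By concavity of $w_e$, it equals $z\,w_e(1)$ on $[0,1]$ and $w_e(z)$ on $[1,\infty)$, so it agrees with $w_e$ on the integers. Let $\bar{\mathcal L}_\theta$ denote $\mathcal L_\theta$ with $\bar w$ in place of $w$.

> **Algorithm 1: Price, Relax and Round**
>
> **Input:** an instance of (1) and a tolerance $\zeta$.
>
> **for** each $(\lambda,\theta,H)$ with $\lambda\in G_1$, $\theta=1$, $H\in\{1,\dots,\lceil4\ln n\rceil+18\}$, or with $\lambda\in G_\infty$, $\theta=H=\infty$:
>
> 1. Find $z\in\operatorname{conv}\mathcal Y$ maximizing the concave function $\bar{\mathcal L}_\theta(z,\lambda)$.
> 2. Set $y(s)=\lfloor z(s)\rfloor$ wherever $z(s)\ge1$.
> 3. Round the other coordinates to $\{0,1\}$ by pipage rounding for $y\mapsto\mathcal L_H(2y,\lambda)$.
> 4. Record the lower bound on $F(y)$ from Lemma 3.1(a) or (b).
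>
> **Output:** the budget $y$ with the largest recorded bound.

Randomized rounding occasionally pushes a customer above the cap $H$, and the excess is lost. On the other hand, a channel rounded up to one unit contributes $w_e(2)$, where the relaxation counted $w_e(1)$. The key observation is that flatness bounds this bonus from below, in a form that matches a Chernoff bound.

**Lemma 3.2.** *Let $\delta\in(0,1]$ and $M=(1+\delta)\Lambda+1$. For every edge $e$, with $g=w_e(1)$,*

$$w_e(2)\ \ge\ (1-1/n)\,g\,\big(1+\delta\,\mathrm e^{-M/g}\big).$$

*Proof.* Let $p^*$ attain the minimum in $w_e(1+\delta)$. Then $w_e(2)\ge w_e(1+\delta)\ge g+\delta p^*$. Put $p=\max\{p^*,\hat p_e/n\}$ and $u=p/\hat p_e$.

We claim that $u\ge\mathrm e^{-M/g}$, and may assume $u<1$. Since $p\ge p^*$, the value $R_e(p)$ is finite, and the convex function minimized by $p^*$ has nonnegative right derivative at $p$. That is, $\lambda|R_e'(p)|\le1+\delta$. Hence

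$$g\le p+\lambda R_e(p)\le u+(1+\delta)\kappa(p).$$

Multiplying by $\ln(1/u)$ and using (2) gives $g\ln(1/u)\le M$, as claimed.

Finally, $p^*\ge\hat p_e(u-1/n)\ge g(u-1/n)$. Thus $w_e(2)\ge g(1+\delta\mathrm e^{-M/g})-\delta g/n$, which implies the lemma. ∎

Let $h(\Lambda)$ be the least positive integer $h$ such that, for some $\delta\in(0,1]$,

$$h\ln\frac{h}{2\mathrm e}\ \ge\ (1+\delta)\Big((1+\delta)\Lambda+1+\ln\frac2\delta\Big). \tag{3}$$

This quantity is nondecreasing in $\Lambda$ and at least 6. The choices $\delta=\frac12$, $\delta=1$ and $\delta=1/\Lambda$ give, respectively,

$$h(1)\le10,\qquad h(\Lambda)\le\lceil4\Lambda\rceil+15,\qquad h(\Lambda)\le(1+o(1))\frac{\Lambda}{\ln\Lambda}\quad(\Lambda\to\infty).$$

**Lemma 3.3.** *Let $H=h(\Lambda)+3$ and $z\ge0$. Set $y(s)=\lfloor z(s)\rfloor$ if $z(s)\ge1$, and otherwise draw $y(s)\sim\operatorname{Ber}(z(s))$ independently. Then every customer $t$ satisfies*

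$$\mathbb E\min\Big\{H,\sum_sw_{st}(2y(s))\Big\}\ \ge\ (1-1/n)\min\Big\{1,\sum_s\bar w_{st}(z(s))\Big\}.$$

*Proof.* Fix $h=h(\Lambda)$, a corresponding $\delta$ in (3), and $M$ as in Lemma 3.2. Since $2\lfloor x\rfloor\ge x$ for $x\ge1$, the channels with $z(s)\ge1$ contribute at least $b=\sum_{s:z(s)\ge1}\bar w_{st}(z(s))$. We are done if $b\ge1$, so assume $b<1$.

Number the other neighbors of $t$ so that their weights $g_i=w_{s_it}(1)$ are nondecreasing, and write $z_i=z(s_i)$ and $y_i=y(s_i)$. Lowering the $z_i$ can only lower the left side, so we may assume $b+\sum_iz_ig_i\le1$. Define

$$x_i=\delta\,\mathrm e^{-M/g_i},\qquad Z_i=\sum_{i'\le i}(1+x_{i'})\,g_{i'}\,y_{i'},$$

and let $Z$ be the full sum. Each term is at most 2, so

$$\min\{h+2,Z\}\ \ge\ \sum_i(1+x_i)\,g_i\,y_i\,\mathbf 1[Z_{i-1}\le h].$$

Because of the ordering, $Z_{i-1}$ is a sum of independent variables in $[0,(1+\delta)g_i]$, with total mean at most 2. The Chernoff bound, (3) and $g_i\le1$ give

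$$\Pr[Z_{i-1}>h]\ \le\ (2\mathrm e/h)^{h/((1+\delta)g_i)}\ \le\ \tfrac\delta2\,\mathrm e^{-M/g_i}=x_i/2 .$$

Now $y_i$ is independent of $Z_{i-1}$, and $(1+x_i)(1-x_i/2)\ge1$. Therefore $\mathbb E\min\{h+2,Z\}\ge\sum_iz_ig_i$. By Lemma 3.2, the minimum on the left side of the statement is at least $(1-1/n)(b+\min\{h+2,Z\})$. Taking expectations completes the proof. ∎

Sorting by size before charging an overflow also appears in the alteration method of Bansal et al. [2012]. Here it lets each edge pay for its own risk of overflow out of its own bonus. Combining the lemmas gives our first main result, proved in Appendix A.2.

**Theorem 3.1.** *Algorithm 1 is deterministic and runs in time polynomial in the input size and $\log(1/\zeta)$. On any instance with flatness $\Lambda$ and $\mathrm{OPT}\ge\zeta$, it returns $y\in\mathcal Y$ with*

$$F(y)\ \ge\ \frac{\mathrm{OPT}}{h(\Lambda)+11}.$$

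**Optimality Bounds.** The algorithm does not need to know $\Lambda$, and it never solves the adversary's nonconvex problem. The guarantee holds for the recorded lower bound itself, so the output comes with a certificate of its worst-case influence.

**Improvements.** Let $\rho$ be the ratio of the nominal optimum $\max_{y\in\mathcal Y}\mathcal I(y;\hat p)$ to $\mathrm{OPT}$. For arbitrary costs, the same algorithm has ratio $O(h(\ln4\rho))$, which is $O(\log\rho/\log\log\rho)$ for large $\rho$ (Appendix A.3). Large ratios thus occur only when the adversary can destroy almost all influence.

### 3.2 Application to Standard Uncertainty Sets

**Corollary 3.1.** *Algorithm 1 has ratio $(1+o(1))\ln n/\ln\ln n$ for D-norm sets and $(\frac12+o(1))\ln n/\ln\ln n$ for ellipsoidal sets. It has ratio 21 for likelihood-ratio sets, and for relative entropy sets with all $\hat p_e\le1-1/\mathrm e$.*

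*Proof.* In the first two cases $\kappa(p)\le\hat p-p$ and $\kappa(p)=(\hat p-p)/2$, so $\Lambda\le\ln n$ and $\Lambda\le\frac12\ln n$, respectively. In the other two cases we show $\Lambda\le1$.

For $R(p)=d(\hat p\|p)$, put $u=p/\hat p<1$. Then $R(p)\le\ln(1/u)$ and $|R'(p)|=\frac{\hat p-p}{p(1-p)}\ge\frac{1-u}{u}$. Since $\ln(1/u)\le(1-u)/\sqrt u$, we get $\kappa(p)\ln(1/u)\le1-u$.

For $R(p)=d(p\|\hat p)$, we have $|R'(p)|\ge\ln(\hat p/p)$. So the flatness is at most $R(0)=\ln\frac1{1-\hat p}\le1$. ∎

For D-norm and ellipsoidal sets with rational data, the condition $\mathrm{OPT}\ge\zeta$ can be dropped. Suppose that $F(y)>0$. Then either some edge of a funded channel has $l_e>0$, or the cost of zeroing all such edges exceeds $\gamma$ by a positive rational of polynomial length. These costs are Lipschitz on their domains. So in both cases some such edge keeps probability at least $2^{-\mathrm{poly}}$, and we can choose $\zeta$ below this bound.

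## 4 Hardness of Approximation

We now fix one cost $R$ with rational center and give it to every edge. We call $R$ *computable* if $R$ and $R'$ can be evaluated at rational points of $(0,\hat p)$ to any number of bits in polynomial time.

**Theorem 4.1.** *Let $R$ be computable with $\Lambda_R(N)\to\infty$, and let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm has ratio*

$$(1-\varepsilon)\,\frac{\Lambda_R(n)}{\ln\Lambda_R(n)}$$

*on all instances with $n$ sufficiently large, $\mathrm{OPT}\ge1$, and $R_e=R$ for every edge. This holds both for unit capacities and for $\bar y(s)=C$.*

The mechanism is easiest to see for $R(p)=1-p$. Suppose that the funded channels have $n$ edges in total, and let $\gamma=n-D$. If these edges reach distinct customers, influence $D$ survives. If $D$ of them reach the same customer, the adversary deletes all the others, and influence 1 survives. The advertiser must therefore avoid congestion.

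For a general cost, we need a congestion gap in which every customer is covered several times. A *Label Cover* instance of size $m$ is a bipartite multigraph $(V,U,\mathcal E)$ with a map $\pi_e:\Sigma\to\Sigma$ on each edge, where $|\mathcal E|,|\Sigma|\le m$ and no vertex is isolated. A labeling $\ell$ satisfies $e=(v,u)$ if $\pi_e(\ell(v))=\ell(u)$. The *value* is the largest fraction of edges that one labeling satisfies. The *load* of a customer $t$ under a budget $y$ is $\sum_{(s,t)\in E}y(s)$.

**Proposition 4.1.** *Consider a Label Cover instance of size $m\ge5$ in which all vertices of $V$ have equal degree. Let $A\ge1$, $B\ge2$ and $J\ge4$ be integers with $D=AB\le m$. Put $D_0=(1-2/J)D$ and $K=(2^{J+4}B)^D$. In time polynomial in $m$ and $K$, one can construct a graph $(S,T,E)$ and positive integers $C$ and $k$, with $m\le n\le m^5K$ and $n/K\le k\le n/(16D^2)$, such that:*

- *(i) If the value is 1, some $y\in\{0,1\}^S$ of total $C$ gives every customer load exactly $A$.*
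- *(ii) If the value is at most $1/(32D^8)$, every $y\in\mathbb Z_+^S$ of total $C$ is* congested*, meaning that its $k$ most loaded customers have total load at least $kD_0$.*

Both statements are proved in Appendix B. Together with Theorem 3.1, they give a dichotomy.

**Corollary 4.1.** *Assume P ≠ NP. Fix a computable cost $R$ that satisfies the evaluation assumption of Section 3, and consider instances in which each $R_e$ is a positive multiple of $R$. A constant ratio is achievable, in the sense of Theorem 3.1, if and only if*

$$\kappa(p)=O\big(1/\ln(1/p)\big)\qquad\text{as }p\to0 .$$

*Otherwise, the optimal ratio is $(1\pm o(1))\,\Lambda_R(n)/\ln\Lambda_R(n)$.*

When $R(0)$ is finite, the condition reads $|R'(p)|=\Omega(\ln(1/p))$, so relative entropy lies exactly on the boundary. For $R(p)=(\hat p-p)^r$ with a fixed integer $r\ge1$, we have $\Lambda_R(n)\sim(\hat p/r)\ln n$. The threshold is then $(\hat p/r\pm o(1))\ln n/\ln\ln n$. In particular, the first two ratios of Corollary 3.1 are optimal.

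## 5 Conclusion

With integer budgets, the approximability of Robust Budget Allocation is governed by what the adversary pays to remove the last bit of probability from an edge. If that price grows like relative entropy or faster, enough probability survives to pay for rounding. Otherwise the adversary can exploit congestion, and flatness gives the loss up to a factor $1+o(1)$. This is a computational reason to prefer likelihood-based confidence sets to their ellipsoidal approximations.

Several questions remain. We have not determined the best constant when the flatness is bounded, and we made no effort to optimize the value 21. Our analysis also uses separability of the divergence and the bipartite structure. Correlated estimates and cascades on general graphs would need other ideas.

## A Analysis of the Algorithm

### A.1 Proof of Lemma 3.1

Write $P_t=\sum_sy(s)p_{st}$, $c_t(p)=\sum_sR_{st}(p_{st})$ and $c=\sum_tc_t$. Since $y$ is integral,

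$$\frac{P_t}{1+P_t}\ \le\ 1-\mathrm e^{-P_t}\ \le\ I_t(y;p)\ \le\ \min\{1,P_t\}.$$

**(a)** Considering $2P_t\le H$ and $2P_t>H$ separately gives $(H+2)I_t\ge\min\{H,2P_t\}$. For $p\in\mathcal P$ we have $c(p)\le\gamma$, and therefore

$$(H+2)\,\mathcal I(y;p)\ \ge\ \sum_t\min\{H,\,2P_t+\lambda c_t(p)\}-\lambda\gamma\ \ge\ \mathcal L_H(2y,\lambda).$$

**(b)** For $p\in\mathcal P$, the sum $P=\sum_tP_t$ satisfies $2P\ge2P+\lambda(c(p)-\gamma)\ge v$. Hence $\mathcal I(y;p)\ge P/(1+P)\ge v/(2+v)$.

**(c)** This is a one-constraint version of the Shapley–Folkman argument [Aubin and Ekeland, 1976]. Let $\Phi(p)=\sum_t\min\{1,P_t\}$ and $\lambda_i=i/\gamma$, and let $p^i$ minimize $\Phi+\lambda_ic$. The problem separates over customers, and its value is $\mathcal L_1(y,\lambda_i)+i$.

Comparing $p^n$ with $\hat p$ gives $\lambda_nc(p^n)\le n$, so $p^n\in\mathcal P$. Let $i$ be the least index with $p^i\in\mathcal P$. If $i=1$, then $F(y)\le\Phi(p^1)\le\mathcal L_1(y,\lambda_1)+1$.

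Otherwise, change $p^{i-1}$ into $p^i$ one customer at a time. Since $p^{i-1}$ is optimal at price $\lambda_{i-1}$ for each customer, every vector $p$ in this sequence satisfies

$$\Phi(p)+\lambda_{i-1}c(p)\ \le\ \Phi(p^i)+\lambda_{i-1}c(p^i)\ \le\ \mathcal L_1(y,\lambda_i)+i .$$

The last vector with $c(p)>\gamma$ thus has $\Phi(p)\le\mathcal L_1(y,\lambda_i)+1$. The next vector lies in $\mathcal P$, and its value of $\Phi$ is larger by at most 1.

**(d)** The convex program $\min_{p\in\mathcal P}\sum_tP_t$ has value at least $F(y)$, and $c(\hat p)=0<\gamma$. By Lagrange duality, there is $\lambda^*\ge0$ such that

$$\sum_tP_t+\lambda^*(c(p)-\gamma)\ \ge\ F(y)\qquad\text{whenever }c(p)<\infty .$$

Taking $p=\hat p$ shows that $\lambda^*\gamma\le Cn$. If $\lambda^*\gamma\le\zeta/2$, raising the multiplier to $\zeta/(2\gamma)$ lowers the left side by at most $\zeta/2\le F(y)/2$. Otherwise, $G_\infty$ contains some $\lambda\in[\lambda^*/2,\lambda^*]$. Since $P_t\ge0$, replacing $\lambda^*$ by $\lambda$ leaves the left side at least $(\lambda/\lambda^*)F(y)$. In both cases, minimizing over $p$ gives the claim. ∎

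### A.2 Proof of Theorem 3.1

**Implementation.** There are polynomially many iterations. Step 1 maximizes a Lipschitz concave function over an explicit polytope. The ellipsoid method does this to additive error $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

After Step 2, the remaining coordinates of $z$ sum to at most the remaining integer budget. As a function of these coordinates, $\mathcal L_H(2y,\lambda)$ is a sum of truncated nonnegative linear functions plus a constant, and so it is submodular.

For finite $H$, we replace each weight $w_e(2y(s))$ by a nonnegative lower estimate that is a multiple of $1/(4|E|)$ and has error at most $1/(2|E|)$. This loses at most $\frac12$ in total. Expectations under product distributions can then be computed exactly, by dynamic programming for each customer. We solve Step 1 to error $\frac12$.

For $H=\infty$ the function is linear, and we keep the total numerical error below $\zeta/10$. In both cases, the recorded bounds use lower estimates and remain valid.

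**Guarantee.** Let $\beta\le F(y)$ be the largest recorded bound, and let $H=h(\Lambda)+3$. The algorithm tries this cap, because $\Lambda\le\ln n$.

Apply Lemma 3.1(c) to an optimal budget. For the resulting $\lambda$, Step 1 finds $z$ with $\bar{\mathcal L}_1(z,\lambda)\ge\mathrm{OPT}-\frac52$. Summing Lemma 3.3 over the $n$ customers shows that independent rounding has $\mathbb E\,\mathcal L_H(2y,\lambda)\ge\bar{\mathcal L}_1(z,\lambda)-1$. Pipage rounding loses at most the numerical error $\frac12$. Hence

$$(H+2)\,\beta\ \ge\ \mathrm{OPT}-4. \tag{4}$$

Next apply Lemma 3.1(d). Without a cap, independent rounding has $\mathbb E\,w_{st}(2y(s))\ge\bar w_{st}(z(s))$ on every edge. So some iteration reaches $v\ge\mathrm{OPT}/2-\zeta/10\ge\frac25\mathrm{OPT}$, and Lemma 3.1(b) gives

$$1/\beta\ \le\ 1+5/\mathrm{OPT}. \tag{5}$$

If $\mathrm{OPT}\le10$, then (5) gives $\mathrm{OPT}/\beta\le15\le h(\Lambda)+11$. Otherwise $1/\beta\le\frac32$, and (4) gives $\mathrm{OPT}/\beta\le H+2+4/\beta\le h(\Lambda)+11$. ∎

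### A.3 Dependence on the Nominal Optimum

Lemmas 3.2 and 3.3 use $n$ only as the scale in (2). They remain true with any $N\in[1,n]$ in place of $n$, and with the upper bound $\ln N$ in place of $\Lambda$. The rounding loss is then at most $W/N$, where $W=\sum_t\min\{1,\sum_sz(s)\hat p_{st}\}$.

To bound $W$, round each $z(s)$ independently to a neighboring integer $y(s)$ with mean $z(s)$. Then $\mathbb E(1-\hat p_{st})^{y(s)}\le\mathrm e^{-\hat p_{st}z(s)}$, so the expected nominal influence is at least $(1-1/\mathrm e)W$. Pipage rounding yields a feasible budget that is as good, and so $W\le2\rho\,\mathrm{OPT}$.

If $4\rho\le n$, take $N=4\rho$ and $H=h(\ln4\rho)+3$. Then (4) becomes $(H+2)\beta\ge\mathrm{OPT}/2-3$, which together with (5) gives ratio $O(H)$. If $4\rho>n$, Theorem 3.1 already gives the claim. ∎

## B Analysis of the Reduction

### B.1 Label Cover

Dinur and Steurer [2014, Corollary 1.4] prove that, for every constant $c>0$, it is NP-hard to distinguish Label Cover instances of size $m$ and value 1 from those of value at most $(\log m)^{-c}$. We need equal degrees on $V$, which we arrange as follows.

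Duplicate all edges equally so that $\mu=|\mathcal E|\ge m$. Replace each $v\in V$ by $\deg v$ copies, and give each copy $\mu$ edges by cycling through the edges of $v$. There are now $\mu^2$ edges, and an original edge appears at most $2\mu/\deg v$ times at each copy. Labeling $v$ like a random copy shows that the value at most doubles.

If the maps $\pi_e$ are partial, send undefined labels to a new label private to $e$. This adds at most $|U|/\mu^2\le1/m$ to the value. Both steps preserve value 1 and polynomial size. Starting from $c=10$, we conclude that distinguishing value 1 from value at most $(\ln m)^{-9}$ is NP-hard with equal degrees on $V$.

### B.2 Proof of Proposition 4.1

Fix a prime $q\in[m,2m]$, and let $\nu$ be the value of the instance.

**Tuples.** For each $u\in U$, of degree $\Delta$, index its edges by $\mathbb Z_\Delta$. For each $(a_0,a_1,a_2)\in\mathbb Z_\Delta\times\mathbb Z_q^2$, form the tuple $\tau=(e_1,\dots,e_D)$, where $e_i$ has index $a_0+((a_1+ia_2)\bmod q)$. Let $v_i$ be the endpoint of $e_i$ in $V$. Counted with multiplicity, there are $q^2|\mathcal E|$ tuples, and each edge occurs $q^2$ times in each position.

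Given $u$ and $a_0$, the edges in two positions $i\ne i'$ are independent, and each takes any given value with probability at most $2/\Delta$. Therefore any two labelings $\ell,\ell'$ of $V$ satisfy

$$\Pr_\tau\big[\pi_{e_i}(\ell(v_i))=\pi_{e_{i'}}(\ell'(v_{i'}))\big]\ \le\ 4\nu . \tag{6}$$

Indeed, if the two edges at $u$ were independent and uniform, this probability would be at most $\nu$, because the second edge defines a random label for $u$.

**Colorings.** Identify $\Sigma$ with a subset of $\mathbb Z_q$. Consider the $q(q-1)$ hash functions $f(\sigma)=((b_1\sigma+b_2)\bmod q)\bmod JD$ with $b_1\ne0$. Two distinct labels collide under a random $f$ with probability at most $1/(JD)$.

Let $\Omega$ consist of all triples $\omega=(f,x,b)$, where $x\in\mathbb Z_B^{JD}$ has at most $D$ nonzero entries and $b\in\mathbb Z_B$. Such a triple colors the labels by $\omega(\sigma)=x_{f(\sigma)}+b$. For each $\sigma$, this color is uniform in $\mathbb Z_B$. The number $Q$ of pairs $(x,b)$ is at most $2^{JD}B^{D+1}$. Since $32D^3\le16^D$ for $D\ge2$, we have $32D^2Q\le K$.

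A *request* is a pair of a label and a color, and $\omega$ *meets* it if it gives that label that color. A list of requests is *consistent* if it never asks for two different colors on one label.

*Claim. For any consistent list of $D$ requests, at least a $1/(2Q)$ fraction of $\Omega$ meets $D_0$ or more of them.*

The expected number of requests whose label collides with a different requested label is at most $D/J$. By Markov's inequality, at least half of the functions $f$ have at most $2D/J$ such requests. For each of these $f$, some $x$ meets all the other requests with $b=0$. This proves the claim.

**The graph.** The channels are the triples $(v,i,\sigma)\in V\times\{1,\dots,D\}\times\Sigma$, and the customers are the pairs $(\tau,\omega)$. We join them if

$$v_i=v\quad\text{and}\quad\omega(\pi_{e_i}(\sigma))\equiv i\pmod B .$$

Set $C=D|V|$ and $k=\lfloor n/(16D^2Q)\rfloor$. Since $n=q^3(q-1)|\mathcal E|Q$, we have $m\le n\le16m^5Q\le m^5K$ and $k\ge1$. It follows that $k\ge n/(32D^2Q)\ge n/K$. Every channel has degree $n/(B|V|)$, so *every budget of total $C$ has total load $nA$*.

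**Part (i).** Let $\ell$ satisfy all edges, and put one unit on each channel $(v,i,\ell(v))$. If $\tau$ belongs to $u$, the load of $(\tau,\omega)$ is the number of $i\in\{1,\dots,D\}$ with $i\equiv\omega(\ell(u))\pmod B$. This number is $A$.

**Part (ii).** Fix $y$ of total $C$. Each unit on $(v,i,\sigma)$ sends the request $(\pi_{e_i}(\sigma),\,i\bmod B)$ to every tuple with $v_i=v$. The load of $(\tau,\omega)$ is the number of requests at $\tau$ that $\omega$ meets. Let $r_\tau$ be the number of requests at $\tau$. Its mean is $D$, so

$$\mathbb E_\tau\big[r_\tau\,\mathbf 1[r_\tau\ge D]\big]\ \ge\ D-(D-1)=1 . \tag{7}$$

Call $\tau$ *bad* if $r_\tau<2D^2$ and its requests are inconsistent. Independently for each $(v,i)$, draw a label $\ell_i(v)$ with probabilities proportional to $y(v,i,\cdot)$, or arbitrarily if these all vanish. A bad tuple has two requests with the same label from different positions, and both are drawn with probability at least $(2D^2)^{-2}$. Summing (6) over pairs of positions gives

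$$\Pr[\tau\text{ is bad}]\ \le\ 4D^4\binom D2\,4\nu\ \le\ 8D^6\nu .$$

Bad tuples hence contribute at most $16D^8\nu\le\frac12$ to (7).

Call a customer *heavy* if its load is at least $D_0$, and let $\mu_\tau=\mathbb E_\omega[\text{load}\cdot\mathbf 1[\text{heavy}]]$. Consider a tuple that is not bad and has $r_\tau\ge D$.

- If $r_\tau\ge2D^2$, the mean load is $r_\tau/B$, so $\mu_\tau\ge r_\tau/B-D\ge r_\tau/(2B)$.
- Otherwise its requests are consistent. The claim, applied to any $D$ of them, gives $\mu_\tau\ge D_0/(2Q)\ge D/(4Q)$.

In both cases, $\mu_\tau\ge r_\tau/(8DQ)$. By (7), the heavy customers have total load at least $n/(16DQ)\ge kD$. If there are at least $k$ heavy customers, any $k$ of them have total load at least $kD_0$. If there are fewer, we take them all. ∎

### B.3 Proof of Theorem 4.1

Since its flatness is unbounded, $R$ is finite on $(0,\hat p]$. Fix a large integer $J$, depending on $\varepsilon$. Take an instance from Appendix B.1 whose size $m$ is large in terms of $J$ and $R$, and put $N=m^J$.

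**Choosing a scale.** By Lemma 2.1, for an integer $j\ge1$ and $p\in[\hat p/(j+1),\hat p/j]$,

$$\kappa(p)\ln(\hat p/p)\ \le\ \kappa(\hat p/j)\ln j+\frac{1+\ln j}{j}\ \le\ \kappa(\hat p/j)\ln j+1 .$$

We estimate each $\kappa(\hat p/j)$, $j\le N$, from below to within $1/\ln N$. In polynomial time, this yields $j\in\{2,\dots,N\}$ and a rational $a$ such that, with $p_0=\hat p/j$,

$$a\ \ge\ 1/\kappa(p_0)\ \ge\ 1,\qquad L:=\frac{\ln j}{a}\ \ge\ \Lambda_R(N)-2 .$$

In particular, $L\to\infty$ with $m$. Set

$$A=\lceil a/J\rceil,\qquad B=\Big\lfloor\frac aA\cdot\frac{L}{\ln L}\Big\rfloor,\qquad D=AB .$$

Since $a/J\le A\le a$, we have

$$2\le B\le\frac{JL}{\ln L},\qquad a\Big(\frac L{\ln L}-1\Big)\le D\le\frac{\ln j}{\ln L}\le J\ln m .$$

For large $m$, it follows that $D\le m$ and $(\ln m)^{-9}\le1/(32D^8)$. Moreover,

$$JAK\ \le\ (2^{J+5}JB)^D\ \le\ L^D\ \le\ j . \tag{8}$$

We apply Proposition 4.1. By (8), this takes polynomial time, and

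$$n\le N^{1+5/J},\qquad p_0\,nA\le k/J .$$

Give every edge the cost $R$, and choose a rational $\gamma>0$ with

$$nA-kD_0\ \le\ \gamma/R(p_0)\ \le\ nA-(1-1/J)\,kD_0 .$$

**Congested budgets have small value.** Let $y$ have total $C$ and be congested. The adversary spares the $k$ most loaded customers, and lowers every other edge of a funded channel to $p_0$. The other customers have total load at most $nA-kD_0$, so this costs at most $\gamma$. Hence

$$F(y)\ \le\ k+p_0\,nA\ \le\ (1+1/J)\,k . \tag{9}$$

**Balanced budgets have large value.** Let $y$ be as in Proposition 4.1(i), and let $E_y$ be the set of the $nA$ edges of funded channels. For every $x\in[0,\hat p]$,

$$R(x)\ \ge\ R(p_0)\,\big(1-\min\{1,ax\}\big).$$

For $x\le p_0$ this follows from monotonicity, and for $x>p_0$ from nonnegativity and the tangent at $p_0$. Every $p\in\mathcal P$ therefore satisfies

$$\sum_{e\in E_y}\min\{1,ap_e\}\ \ge\ nA-\gamma/R(p_0)\ \ge\ (1-1/J)\,kD_0 .$$

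Let $\bar p$ be the mean of $p$ over the $A$ edges of $E_y$ at a customer $t$. These edges contribute at most

$$A\min\{1,a\bar p\}\ \le\ (a+A-1)\,\frac{A\bar p}{1+(A-1)\bar p}\ \le\ (a+A-1)\big(1-(1-\bar p)^A\big)\ \le\ (a+A-1)\,I_t(y;p).$$

The first inequality is checked separately for $\bar p\le1/a$ and $\bar p>1/a$. The second uses $(1-\bar p)^{A-1}(1+(A-1)\bar p)\le1$, and the third is the AM–GM inequality. Since $a+A-1\le(1+1/J)a$, we obtain

$$F(y)\ \ge\ \frac{(1-1/J)(1-2/J)}{1+1/J}\Big(\frac L{\ln L}-1\Big)\,k . \tag{10}$$

For large $m$, this is at least 1.

**The gap.** Lemma 2.1 gives $\Lambda_R(n)\le(1+5/J)(L+3)$. Also $\Lambda_R(n)\to\infty$, because $n\ge m$. Since $x/\ln x$ increases for $x\ge\mathrm e$, the ratio of (10) to (9) exceeds $(1-\varepsilon)\Lambda_R(n)/\ln\Lambda_R(n)$ once $J$, and then $m$, are large enough.

Suppose that an algorithm had this ratio. Run it on our instance, and pad its output to total $C$, which cannot lower $F$. If the Label Cover value is 1, the result violates (9) and so is not congested. If the value is at most $(\ln m)^{-9}$, every budget of total $C$ is congested. Congestion can be checked in polynomial time, so P = NP.

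Part (i) of Proposition 4.1 uses a binary budget, and part (ii) covers all integer budgets. The argument therefore applies to both choices of capacities. ∎
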